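\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\sK}{\mathsf K}
\newcommand{\sU}{\mathsf U}
\newcommand{\sM}{\mathsf M}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Covariate Balancing Conditions That Are Minimax up to Logarithms\\ for Every Pair of Symmetric Convex Models of Type 2}
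\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate balancing methods require a choice of the functions to be balanced. The best choice should depend on what is known about both the propensity score and the outcome regressions. We determine it, up to logarithmic factors in the risk, for every pair of symmetric convex models whose type 2 constants grow at most polylogarithmically. This family includes balls in arbitrary reproducing kernel Hilbert spaces, Lipschitz classes for arbitrary metrics, linear models, and sup-norm neighborhoods of these. We assume bounded outcomes and strict overlap, model the propensity score on the probability scale, and leave the covariate distribution unrestricted. Let $S_n$ be the largest value of $k\xi\delta$ such that some $k\le n$ covariate values are shattered by the propensity model at scale $\xi\le1$ and by the outcome model at scale $\delta\le1$. We show that the minimax risk for the average treatment effect, over all estimators, is $n^{-1/2}+S_n/n$ up to logarithmic factors in the second term. It is attained by weights that never use the outcomes and, with high probability, balance the chosen functions exactly. The main tool is a duality between balancing and joint shattering. An example shows that the formula fails for general convex models. We also obtain an efficient balancing estimator for logistic sieve models whenever the two approximation exponents are positive and sum to more than $1/2$.
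\end{abstract}

\section{Introduction}

Let $(X_i,T_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariate $X_i$ takes values in a standard Borel space $\cX$, the treatment $T_i$ is binary, and $Y_i=Y_i(T_i)$ is one of two potential outcomes. Write $\pi(x)=\PP(T_i=1\mid X_i=x)$ and $m_a(x)=\EE(Y_i(a)\mid X_i=x)$. For a fixed $\eta\in(0,1/4]$, we assume throughout that
\begin{equation}\label{eq:basic}
\{Y_i(0),Y_i(1)\}\perp\!\!\!\perp T_i\mid X_i,\qquad \eta\le\pi(X_i)\le1-\eta,\qquad |Y_i(a)|\le1 .
\end{equation}
The target is the average treatment effect (ATE), $\mu=\EE\{m_1(X_i)-m_0(X_i)\}$. The benchmark for its estimation is the infeasible average
\begin{equation}\label{eq:oracle}
\mu^*_n=\frac1n\sum_{i=1}^n\Big[m_1(X_i)-m_0(X_i)+\frac{T_i\{Y_i-m_1(X_i)\}}{\pi(X_i)}-\frac{(1-T_i)\{Y_i-m_0(X_i)\}}{1-\pi(X_i)}\Big].
\end{equation}
It has mean $\mu$ and variance $V_{\rm opt}/n$, where $V_{\rm opt}$ is the efficiency bound of \citet{hahn}.

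A covariate balancing estimator attaches a vector $\phi_i$ of balancing functions to each unit. It then finds weights $\gamma_i$, without looking at the outcomes, such that
\begin{equation}\label{eq:balance}
\sum_{i}T_i\gamma_i\phi_i=\sum_{i}(1-T_i)\gamma_i\phi_i=\sum_{i}\phi_i,
\qquad\text{and reports}\qquad
\hat\mu=\frac1n\sum_{i}(2T_i-1)\gamma_iY_i
\end{equation}
\citep[see, e.g.,][]{imai,zubi,chan}. \citet{fan} asked which functions should be balanced. For a parametric propensity score model that is misspecified by $O(n^{-1/2})$, they showed that it is optimal to balance $\pi m_0+(1-\pi)m_1$. For nonparametric models, they balanced a given sieve basis and stated sufficient conditions for efficiency.

This leaves the general question unanswered. Suppose that a researcher has one model for $\pi$ and another for $m_0$ and $m_1$, and that both may be large. How accurately can $\mu$ be estimated, which balancing conditions achieve this accuracy, and can a method other than balancing do better? To our knowledge, the existing answers concern particular scales of spaces, use only one of the two models, or take the worst case over all models with given learning rates (Section~\ref{sec:compare}).

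We give an answer for individual pairs of models. Say that a class of functions \emph{shatters} $x_1,\dots,x_k$ \emph{at scale} $\epsilon$ if it realizes every vector in $[-\epsilon,\epsilon]^k$ on these points. If $\pi-1/2\in\cU$ and $m_0,m_1\in\cM$, define the \emph{joint shattering number}
\begin{equation}\label{eq:S}
S_n=\sup\left\{k\,\xi\,\delta:\
\begin{array}{l}
k\le n,\ \ \xi,\delta\in[0,1],\ \text{ some $k$ points are shattered}\\
\text{both by $\cU$ at scale $\xi$ and by $\cM$ at scale $\delta$}
\end{array}\right\}.
\end{equation}
Our main result, Theorem~\ref{th:main}, concerns symmetric convex classes with polylogarithmic type 2 constants and an unrestricted covariate distribution. It states that the minimax root mean squared error is
\[
n^{-1/2}+S_n/n,
\]
up to powers of $\log n$ in the second term, and that an estimator of the form \eqref{eq:balance} attains it. The two classes need not be related to each other, and they may change with $n$.

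The proof has three parts. First, we define the optimal balancing functions through a variational problem, and bound its value by $S_n$ (Section~\ref{sec:choice}). This duality is the central step. The solution divides the units into strata and balances different functions in each. Second, we construct weights whose bias is a sum, over strata, of products of approximation errors (Section~\ref{sec:method}). Third, we prove a lower bound for all estimators (Section~\ref{sec:minimax}). Section~\ref{sec:examples} evaluates $S_n$ for two kernels, two metrics and other pairs. Proofs are in the supplementary material.

We take $n\ge3$ and write $\ell=\lceil\log n\rceil$. The Euclidean norm is $|\cdot|$, and $v_G$ is the restriction of a vector $v$ to the coordinates in $G$. The constants $c$ and $C$, and those implied by $\lesssim$, depend only on $\eta$, except that in examples they may also depend on fixed smoothness parameters and dimensions.

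\section{Optimal Balancing Functions for a Pair of Models}\label{sec:choice}

\begin{assumption}\label{as:classes}
The classes $\cU$ and $\cM$ of measurable functions on $\cX$ are convex and symmetric about zero. Each has a countable subset that is dense for pointwise convergence on finite sets. Some function in $\cM$ takes the value $1$ at some point.
\end{assumption}

The second condition ensures measurability, and the third excludes trivial outcome models. Let $\cP(\cU,\cM)$ be the set of laws that satisfy \eqref{eq:basic} and under which $\pi-1/2$ agrees almost surely with a member of $\cU$, and each of $m_0,m_1$ with a member of $\cM$. The law of $X_i$ is arbitrary.

Fix covariate values $x=(x_1,\dots,x_n)$ and let $Q=[-1,1]^n$. For a class $\cF$, let $\cF_x$ be the closure of $\{(f(x_i))_{i\le n}:f\in\cF\}$. We work with the convex bodies
\[
\sU=(\cU_x+n^{-1}Q)\cap Q,\qquad \sM=(\cM_x+n^{-1}Q)\cap Q .
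\]
Almost surely they contain the sample values of $\pi-1/2$ and of $m_a$, respectively. The term $n^{-1}Q$ makes them full-dimensional.

\begin{definition}\label{def:system}
A \emph{balancing system} is a partition of $\{1,\dots,n\}$ into strata $G$, together with subspaces $V_G\subset\RR^G$ whose orthogonal projection matrices have all diagonal entries less than $\ell^{-3}$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
\sum_Ga_Gb_G+\Big\{\sum_G(a_G^2+b_G^2)\Big\}^{1/2},\qquad
a_G=\max_{v\in\sU}\dist(v_G,V_G),\quad b_G=\max_{v\in\sM}\dist(v_G,V_G).
\end{equation}
A system is \emph{optimal} if its cost is at most twice the infimum.
\end{definition}

The space $V_G$ consists of the functions to be balanced within stratum $G$. The restriction on diagonal entries says that no unit has high leverage. Section~\ref{sec:method} shows that the first term of \eqref{eq:cost} controls the bias. The second term controls the excess variance and never exceeds $\sqrt{2n}$. An optimal system depends only on the covariates and the two models. It can be selected measurably, because subspaces with rational bases suffice.

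To bound the optimal cost we need a standard notion from the geometry of normed spaces. Let $\sK$ be a symmetric convex set with gauge $\|\cdot\|_\sK$. Its Gaussian \emph{type 2 constant} $\tau(\sK)$ is the least $\tau$ such that
\begin{equation}\label{eq:type}
\EE\Big\|\sum_s\sqrt{p_s}\,Z_sv_s\Big\|_\sK\le\tau
\end{equation}
for all finite families $v_s\in\sK$ and all probability vectors $(p_s)$, where the $Z_s$ are independent standard normal variables. Let $\tau_\cU$ and $\tau_\cM$ be the suprema of $\tau(\sU)$ and $\tau(\sM)$ over $x\in\cX^n$. By a \emph{model of type 2} we mean one for which this constant is bounded by a power of $\log n$.

Such models are common. By Lemma~\ref{lem:type}, the constant is $O(\sqrt\ell)$ for linear spaces of any dimension, for balls of any radius in any reproducing kernel Hilbert space, for Lipschitz classes under any metric, and for H\"older balls of non-integer order. The same holds for sup-norm neighborhoods of these classes.

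Finally, let $\omega_k(\cF)$ be the smaller of $1$ and the Kolmogorov width $\inf_V\sup_{f\in\cF}\inf_{h\in V}\|f-h\|_\infty$, where $V$ ranges over function spaces of dimension at most $k$.

\begin{theorem}[Duality between Balancing and Joint Shattering]\label{th:dual}
Under Assumption~\ref{as:classes}, for every $x\in\cX^n$ there is a balancing system that satisfies all of the following:
\begin{align}
\sum_Ga_Gb_G&\le C\ell^{14}\,\tau_\cU\tau_\cM\,(1+S_n),\label{eq:dual1}\\
\sum_Ga_Gb_G&\le C\ell^{6}\Big\{1+\max_{k\le n}k\,\omega_k(\cU)\,\omega_k(\cM)\Big\},\label{eq:dual2}\\
\sum_G(a_G^2+b_G^2)&\le C\big\{n\,\omega_k(\cU)^2+n\,\omega_k(\cM)^2+k\ell^5\big\}\quad\text{for every }k\ge1.\label{eq:dual3}
\end{align}
\end{theorem}

The substance of the theorem is \eqref{eq:dual1}. For models of type 2, the only obstacle to good balancing conditions is a large set of units on which both models can vary freely. The bound \eqref{eq:dual2}, which measures each model separately, can be of order $n$ even when $S_n$ is bounded.

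For two linear spaces, $S_n$ is the size of the largest set of at most $n$ points that is independent for both. On a finite set of units, the matroid intersection theorem of \citet{edmonds} equates this size with the least total rank obtained by splitting the units in two and using one model on each part. Theorem~\ref{th:dual} is a quantitative counterpart for convex sets, in which all scales are treated at once. Joint shattering also appears in the comparative learning theory of \citet{hupeale}.

\section{The Balancing Methodology}\label{sec:method}

Take any balancing system, and let $\Phi$ be a matrix whose columns form an orthonormal basis of $V=\bigoplus_GV_G$. Its rows $\phi_i^\top$ are the balancing functions. They satisfy $\sum_i\phi_i\phi_i^\top=I$ and $|\phi_i|^2<\ell^{-3}$.

Since $\dim V$ can be as large as $n/\ell^3$, inverting a fitted propensity score would create a large bias. We instead expand $1/\pi$ as a geometric series and estimate each factor from different units. Set $H=\lceil4\ell/\eta\rceil$. For $p\in[\eta/2,1-\eta/2]^H$, let
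\begin{equation}\label{eq:g}
g(p)=\frac1H\sum_{s=1}^H\sum_{j=0}^H\prod_{l=1}^j(1-p_{s+l}),
\end{equation}
with indices read modulo $H$. The weights are computed as follows.

\begin{enumerate}
\item Assign the units independently and uniformly to $3H$ batches. Group the batches into three folds $F_1,F_2,F_3$ of $H$ batches each. Fold indices are read modulo $3$.
\item For each batch $S$, let $\Gamma_S=\sum_{j\in S}\phi_j\phi_j^\top$ and
\[
\hat\pi_i^S=\tfrac12+\phi_i^\top\Gamma_S^{-1}\sum_{j\in S}\phi_j(T_j-\tfrac12).
\]
Let $\tilde\pi_i^S$ be $\hat\pi_i^S$ truncated to $[\eta/2,1-\eta/2]$. For $i\in F_r$, the initial weight $g_i$ is \eqref{eq:g} evaluated at the values $\tilde\pi_i^S$ from the $H$ batches of $F_{r+1}$.
\item Let $\Delta_r=\sum_{i\in F_r}(1-T_ig_i)\phi_i$ be the imbalance left in fold $r$, and let $\Sigma_r=\sum_{i\in F_r}T_i\phi_i\phi_i^\top$. A treated unit $i\in F_r$ receives the weight
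\[
\gamma_i=g_i+\phi_i^\top\Sigma_r^{-1}\Delta_{r+1}.
\]
\item Weight the control units in the same way, with $1-T_i$ in place of $T_i$.
\end{enumerate}
If one of the inequalities $\Gamma_S\succeq I/(6H)$ and $\Sigma_r\succeq\eta I/6$ fails, in either arm, we set all weights to zero. Otherwise, summing the corrections in step 3 shows that the balancing conditions in \eqref{eq:balance} hold exactly. The estimator is $\hat\mu$ in \eqref{eq:balance}.

\subsection{Theoretical Properties}

Let $u^\perp$ and $m_a^\perp$ be the components orthogonal to $V$ of the vectors $(\pi(X_i)-1/2)_{i\le n}$ and $(m_a(X_i))_{i\le n}$. The next result involves no model.

\begin{theorem}[Finite-Sample Expansion]\label{th:upper}
Assume \eqref{eq:basic}, and use any balancing system that depends only on the covariates. Conditionally on the covariates, the balancing conditions in \eqref{eq:balance} hold with probability at least $1-Cn^{-2}$, and
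\[
n\big\{\EE(\hat\mu-\mu_n^*)^2\big\}^{1/2}\le C\Big[\sum_G|u_G^\perp|\big(|m_{0,G}^\perp|+|m_{1,G}^\perp|\big)+|u^\perp|+|m_0^\perp|+|m_1^\perp|+\frac{\sqrt n}{\ell}\Big].
\]
\end{theorem}

On $\cP(\cU,\cM)$, the right side is at most a constant times the sum of the cost \eqref{eq:cost} and $\sqrt n/\ell$. From now on, $\hat\mu$ is computed from an optimal system.

Our first consequence concerns the sieve setting of \citet[Section 4]{fan}. It needs no type 2 condition.

\begin{corollary}[Efficiency for Logistic Sieve Models]\label{cor:sieve}
Fix $A<\infty$ and $r_b,r_h>0$ with $r_b+r_h>1/2$. For each $\kappa\ge1$, fix two spaces $\mathcal B_\kappa$ and $\mathcal H_\kappa$ of bounded measurable functions, each of dimension at most $\kappa$. Consider all laws that satisfy \eqref{eq:basic} and for which, at every $\kappa$, the logit of $\pi$ is within $A\kappa^{-r_b}$ of $\mathcal B_\kappa$ and $m_0,m_1$ are within $A\kappa^{-r_h}$ of $\mathcal H_\kappa$ in sup norm. For suitable $\cU$ and $\cM$, we have $n\EE(\hat\mu-\mu_n^*)^2\to0$ uniformly over these laws. In particular, $\sqrt n(\hat\mu-\mu)\to N(0,V_{\rm opt})$ in distribution under each of them.
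\end{corollary}

Theorem 4.1 of \citet{fan} requires $r_b,r_h>1/2$ and $r_b+r_h>3/2$, as well as eigenvalue and entropy conditions, although it allows unbounded outcomes and other links. The threshold $1/2$ in Corollary~\ref{cor:sieve} cannot be lowered, as H\"older classes show \citep{robins09}.

\subsection{Comparison with Related Estimators}\label{sec:compare}

Minimax balancing methods choose weights to control the largest imbalance over an outcome class \citep{wong,kallus,hirshberg}. \citet{armstrong} proved their optimality for convex outcome classes, conditionally on covariates and treatments. A propensity model has no effect on that conditional problem, so this theory cannot describe the gain from knowing both models.

Higher-order influence functions do capture the gain. \citet{robins08,robins09} developed them for H\"older classes and identified the root-$n$ threshold. \citet{liu} removed smoothness assumptions on the covariate density above that threshold. Our estimator borrows from this work the idea of estimating each factor of a series from separate observations. The use of different folds for the two nuisance functions is due to \citet{newey}. These papers take the basis as given. The new issues here are how to choose it for a general pair of models and how to prove that the choice is optimal.

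A third literature studies black-box nuisance estimators \citep{bala,jin,gu1,gu2,hu}. Its lower bounds are worst cases over all classes that meet given error budgets. A particular pair of models can be polynomially easier. For instance, let both approximation exponents be slightly above $1/4$. A bound equal to the product of approximation errors plus $\kappa/n$ then gives about $n^{-1/3}$, while Corollary~\ref{cor:sieve} gives efficiency.

\begin{remark}[Local Misspecification of Both Models]\label{rem:correction}
\citet[Section 3.2]{fan} state that their estimator has bias $O(\xi^2\delta)$ when the two models are misspecified by $\xi$ and $\delta$. Our lower bound has order $\xi\delta$, up to logarithms, and their statement does not hold in general. Let $X=(X',X'')$ consist of two independent random signs. Take a logistic working model in $(1,X')$, with their balancing functions $h_1=1$ and $h_2=X'$. Let $\pi=e^{\xi X''}/2$ and $m_0=m_1=\delta X''$. Their equations are solved by the treated fractions within the levels of $X'$. The estimator is then a stratified difference in means, with error $2\xi\delta\{1+o(1)\}+O_p(n^{-1/2})$. Their derivation assumes that a certain moment vector is nonzero, but the balancing equations force it to vanish.
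\end{remark}

\section{Minimax Optimality}\label{sec:minimax}

Let $R_n=\inf_{\check\mu}\sup_{\cP(\cU,\cM)}\{\EE(\check\mu-\mu)^2\}^{1/2}$. The infimum is over all estimators, including those that are randomized or nonlinear in the outcomes.

\begin{theorem}[Minimax Rate]\label{th:main}
Under Assumption~\ref{as:classes}, for every $n\ge3$,
\[
c\Big(\frac1{\sqrt n}+\frac{S_n}{n\ell^2}\Big)\ \le\ R_n\ \le\ \sup_{\cP(\cU,\cM)}\big\{\EE(\hat\mu-\mu)^2\big\}^{1/2}\ \le\ C\Big(\frac1{\sqrt n}+\ell^{14}\tau_\cU\tau_\cM\frac{1+S_n}{n}\Big).
\]
Suppose further that $\ell^{14}\tau_\cU\tau_\cM(1+S_n)=o(\sqrt n)$, and that $\omega_k(\cU)+\omega_k(\cM)\to0$ for some $k=o(n/\ell^5)$. Then $n\EE(\hat\mu-\mu_n^*)^2\to0$ uniformly over $\cP(\cU,\cM)$.
\end{theorem}

For models of type 2, the two bounds agree up to a power of $\log n$. To this accuracy, root-$n$ estimation is possible exactly when $S_n\lesssim\sqrt n$. To the same accuracy, nothing is lost in minimax risk by fixing the weights before the outcomes are seen. Type 2 plays a role like that of quadratic convexity in the theory of linear estimation \citep{donoho,juditsky}.

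Some geometric condition is needed.

\begin{proposition}\label{prop:counter}
For every $n\ge3$ there are classes that satisfy Assumption~\ref{as:classes} and have $S_n\le C\sqrt n$, but for which $R_n\ge cn^{-1/4}$.
\end{proposition}

\section{Examples}\label{sec:examples}

In each example, $\tau_\cU\tau_\cM\lesssim\ell$ by Lemma~\ref{lem:type}. Under Assumption~\ref{as:classes}, Theorem~\ref{th:main} therefore determines $R_n$ up to logarithms once $S_n$ is known.

\subsection{Two Kernels}

\begin{corollary}\label{cor:kernel}
Let $\cU$ and $\cM$ be the unit balls of the reproducing kernel Hilbert spaces of two arbitrary kernels. Let $\mathbf K_1$ and $\mathbf K_2$ be the Gram matrices at $x_1,\dots,x_k$. Up to universal constants,
\[
S_n\asymp\sup_{k\le n}\ \sup_{x_1,\dots,x_k}\Big[\min\{k,\lambda_{\min}(\mathbf K_1)\}\,\min\{k,\lambda_{\min}(\mathbf K_2)\}\Big]^{1/2}.
\]
\end{corollary}

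Other radii are covered by rescaling the kernels. The radii, the bandwidths and the dimension of $\cX$ may all depend on $n$. No common eigenbasis or eigenvalue decay is assumed.

\subsection{Two Metrics}

Let $\cU$ and $\cM$ be the $1$-Lipschitz functions for two measurable separable pseudometrics $\rho_1$ and $\rho_2$. A set is shattered at scale $\epsilon$ exactly when its points are at least $2\epsilon$ apart. Hence
\[
S_n\asymp\sup_{k\le n}\ \sup_{x_1,\dots,x_k}k\,\Big\{1\wedge\min_{i\ne j}\rho_1(x_i,x_j)\Big\}\Big\{1\wedge\min_{i\ne j}\rho_2(x_i,x_j)\Big\}.
\]
A discrete case shows why the models must be considered jointly. Suppose that the propensity score is an arbitrary function of a patient's physician, and the outcome regressions are arbitrary functions of the patient's neighborhood. Then $S_n=\min(n,\nu)$, where $\nu$ is the size of a maximum matching in the bipartite graph of possible physician--neighborhood pairs. This can be far smaller than both numbers of categories.

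\subsection{Smoothness and Local Misspecification}

Let $\cX$ be a disjoint union of a fixed number of $d$-dimensional cubes. On cube $j$, let $\cU$ and $\cM$ be unit H\"older balls of orders $\alpha_j$ and $\beta_j$. Each order is either a positive non-integer or zero, where zero means an arbitrary bounded function. A ball of order $\alpha$ shatters $k$ points at scale at most $Ck^{-\alpha/d}$, by its metric entropy, and bump functions on a grid attain this order. Therefore, up to logarithms,
\[
R_n\asymp n^{-1/2}+n^{-\min_j(\alpha_j+\beta_j)/d}.
\]
With one cube, the root-$n$ threshold is the familiar $\alpha+\beta=d/2$. With several, root-$n$ estimation can be possible although each nuisance function is unrestricted on part of $\cX$.

Finally, let $\cU$ and $\cM$ be sup-norm neighborhoods, of radii $\xi,\delta\le1$, of linear spaces of dimensions $q$ and $p$. More than $q$ points cannot be shattered by $\cU$ at a scale above $\xi$, and likewise for $\cM$. If $\cX$ is infinite, it follows that
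\[
n\xi\delta\le S_n\le\max\{n\xi\delta,\ q\delta,\ p\xi,\ \min(p,q)\}.
\]
For fixed dimensions, the minimax rate is thus $n^{-1/2}+\xi\delta$ up to logarithms.

\section{Conclusion}

For symmetric convex models of type 2, one combinatorial quantity determines, up to logarithms, both the cost of the best balancing conditions and the minimax risk for the ATE. The best conditions depend on the two models jointly, and the resulting weights compete with every estimator.

The result has several limitations. The logarithmic powers are not sharp. The weights may be negative, and although they are explicit given a balancing system, we give no efficient algorithm for finding an optimal system. The lower bound uses discrete covariate distributions, so faster rates may be available when the covariate density is known or regular. The matching bounds require convexity on the probability scale, and they let $m_0$ and $m_1$ range independently over one class. We do not have a characterization for convex models that are not of type 2.

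\newpage
\appendix
\section*{Supplementary Material}

\section{Preliminaries}

We use the following known results.

\begin{enumerate}
\item[(F1)] \emph{Restricted invertibility} \citep{ss}. Let $P$ be an $N\times N$ orthogonal projection matrix of rank $k$. There is a set $I$ of $\lfloor k/4\rfloor$ indices such that the principal submatrix $P_{II}$ has smallest eigenvalue at least $k/(4N)$.
\item[(F2)] \emph{Sauer--Shelah lemma.} A subset of $\{-1,1\}^{2j}$ with more than $2^{2j-1}$ elements projects onto all of $\{-1,1\}^I$ for some set $I$ of size $j$.
\item[(F3)] \emph{Matrix Chernoff inequality} \citep{tropp}. Let $A_i$ be independent $k\times k$ matrices with $0\preceq A_i\preceq\lambda I$ and $\sum_i\EE A_i\succeq\theta I$. Then $\sum_iA_i\succeq\theta I/2$ with probability at least $1-ke^{-\theta/(8\lambda)}$.
\item[(F4)] \emph{Convex Poincar\'e inequality} \citep[Theorem 3.17]{blm}. A convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $\Lambda^2$.
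\end{enumerate}

\begin{lemma}\label{lem:type}
Let $\cF$ be a linear space, a ball in a reproducing kernel Hilbert space, the class of $1$-Lipschitz functions for a pseudometric, a sup-norm ball, or a unit H\"older ball of non-integer order on a cube. Then $\tau((\cF_x+n^{-1}Q)\cap Q)\le C\sqrt\ell$ for all $x$. The same holds for a sum of a fixed number of such classes, each of which may be multiplied by the indicator of a set.
\end{lemma}

\begin{proof}
By \eqref{eq:type}, linear maps do not increase $\tau$. Both $\tau(\sK+\sK')$ and $\tau(\sK\cap\sK')$ are at most $\tau(\sK)+\tau(\sK')$. Two sets that contain constant multiples of each other have comparable constants.

Let $\sK=\{v:|A_jv|\le1,\ j\le N\}$ for matrices $A_j$. The Gaussian vector $Z$ in \eqref{eq:type} has $\EE|A_jZ|^2\le1$ for each $j$. Gaussian concentration gives $\tau(\sK)\le C\sqrt{\log(2N)}$. This covers cubes, subspaces and, by linear maps, ellipsoids. For a Lipschitz class, $\cF_x$ is defined by at most $n^2$ pairwise constraints, because Lipschitz functions extend from finite sets.

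A H\"older ball of non-integer order is comparable to a box of wavelet coefficients. Keeping $n^C$ coefficients changes each function by at most $1/n$. Hence $\cF_x+n^{-1}Q$ is comparable to a linear image of a cube of dimension $n^C+n$. The rules for sums, linear maps and intersections finish the proof.
\end{proof}

\section{Proof of Results in Section~\ref{sec:choice}}

Let $\sK$ be a symmetric convex body with $n^{-1}Q\subset\sK\subset Q$, and let $\sK_I$ be its projection onto the coordinates in $I$. The \emph{scale} of $I$ is the largest $\epsilon$ with $[-\epsilon,\epsilon]^I\subset\sK_I$. It lies in $[1/n,1]$ and does not decrease when $I$ shrinks. Define
\[
\epsilon_j(\sK;G)=\max_{I\subset G,\ |I|=j}(\text{scale of }I),\qquad
d_k(\sK;G)=\min_{\dim V\le k}\ \max_{v\in\sK}\dist(v_G,V).
\]
The first lemma combines semidefinite duality with restricted invertibility, in the manner of \citet{ntz}. It is the only place where type 2 is used.

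\begin{lemma}\label{lem:width}
For $1\le j\le|G|$, we have $d_{16j}(\sK;G)\le4\tau(\sK)\,|G|\,j^{-1/2}\epsilon_j(\sK;G)$.
\end{lemma}

\begin{proof}
Write $a=d_{16j}(\sK;G)$ and $N=|G|$. We may assume $a>0$, so that $16j<N$. Let $\mathcal A$ be the set of matrices with $0\preceq A\preceq I$ and $\tr A\le8j$. For $A\in\mathcal A$, the eigenvectors with eigenvalue at least $1/2$ span a space $V$ of dimension at most $16j$, and $\dist(v,V)^2\le2v^\top(I-A)v$. Let $\mathcal C$ be the convex hull of $\{v_Gv_G^\top:v\in\sK\}$. The minimax theorem gives
\[
\frac{a^2}2\le\min_{A\in\mathcal A}\max_{\Omega\in\mathcal C}\tr\{(I-A)\Omega\}=\max_{\Omega\in\mathcal C}\sum_{i>8j}\lambda_i(\Omega),
\]
where the eigenvalues are in decreasing order. A maximizer $\Omega=\sum_sp_sv_{s,G}v_{s,G}^\top$ thus satisfies $\Omega\succeq a^2P/(2N)$ for a projection $P$ of rank $8j$. By (F1), there is a set $I\subset G$ of size $2j$ such that $\lambda_{\min}(\Omega_{II})\ge\sigma^2$, where $\sigma=a\sqrt j/N$.

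Let $Z=\sum_s\sqrt{p_s}Z_sv_s$. Then $Z_I$ is distributed as $\sigma$ times a standard normal vector, plus an independent centered vector. If $\zeta$ is uniform on $\{-1,1\}^I$, Jensen's inequality gives
\[
\tfrac34\sigma\,\EE\|\zeta\|_{\sK_I}\le\EE\|Z_I\|_{\sK_I}\le\EE\|Z\|_\sK\le\tau(\sK),
\]
since a standard normal variable has mean absolute value above $3/4$. By Markov's inequality, $\sigma\zeta/\{4\tau(\sK)\}\in\sK_I$ for at least two thirds of the sign vectors. By (F2) and convexity, some $j$-element subset of $I$ has scale at least $\sigma/\{4\tau(\sK)\}$.
\end{proof}

\begin{lemma}\label{lem:trim}
Let $V\subset\RR^G$ have dimension $k$. There are a set $G'\subset G$ with $|G\setminus G'|\le6k\ell^4$ and a subspace $V'\subset\RR^{G'}$ with all leverages below $\ell^{-3}$ such that
\[
\dist(v_{G'},V')\le\dist(v_G,V)+n^{-1/2}\quad\text{for all }v\in Q.
\]
\end{lemma}

\begin{proof}
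Let $A$ have orthonormal columns that span $V$, and rows $A_i^\top$. For $S\subset G$, put $\Omega_S=n^{-2}I+\sum_{i\in S}A_iA_i^\top$. Starting from $S=G$, repeatedly delete an index with $A_i^\top\Omega_S^{-1}A_i>\ell^{-3}/2$, until none remains. Each deletion multiplies $\det\Omega_S$ by less than $\exp(-\ell^{-3}/2)$. The determinant starts at $(1+n^{-2})^k$ and is never below $n^{-2k}$. So there are at most $2k\ell^3\log(1+n^2)\le6k\ell^4$ deletions.

Let $G'$ be the final set, and let $V'$ be spanned by the left singular vectors of $A_{G'}$ with singular value $\sigma>1/n$. For these, $\sigma^{-2}<2/(\sigma^2+n^{-2})$, so the leverages are below $\ell^{-3}$. The projection of $v_G$ onto $V$ is $A\theta$ with $|\theta|\le\sqrt n$, and $\dist(A_{G'}\theta,V')\le|\theta|/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dual}}

\emph{Step 1: joint shattering by the two bodies.} Suppose that a set $I$ has scale at least $\xi$ for $\sU$ and at least $\delta$ for $\sM$. Then
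\begin{equation}\label{eq:Sprime}
|I|\xi\delta\le4(1+S_n).
\end{equation}
This is clear if $\min(\xi,\delta)\le4/n$. Otherwise, comparing support functions shows that the closure of the restriction of $\cU$ to $(x_i)_{i\in I}$ contains the cube of radius $\xi-1/n$. By convexity, $\cU$ shatters these points at scale $\xi/2$. Likewise $\cM$ shatters them at scale $\delta/2$, and \eqref{eq:Sprime} follows.

\emph{Step 2: one stratum.} Put $q=384\ell^4$. Suppose that $N\ge2\ell q$ units are not yet assigned to a stratum, and let $j=\lfloor N/(2\ell q)\rfloor$. Choose $2\ell q$ disjoint blocks of $j$ units, one after another. Each block is chosen to have the largest scale for $\sU$ among the units still available.

The interval $[1/n,1]$ meets at most $2\ell$ dyadic intervals, so some $q$ blocks have scales within a factor of two of each other. Let $G$ be their union, and let $\xi$ be the scale of the earliest of them. That block was selected from a set containing $G$. Therefore
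\[
|G|=qj,\qquad\epsilon_j(\sU;G)=\xi,\qquad\text{and every block in $G$ has scale at least $\xi/2$ for $\sU$.}
\]
Now let $\delta=\epsilon_j(\sM;G)$, and let $I\subset G$ attain it. The set $I$ meets one of the $q$ blocks in at least $j/q$ units. Applying \eqref{eq:Sprime} to this intersection gives $j\xi\delta\le8q(1+S_n)$. By Lemma~\ref{lem:width},
\begin{equation}\label{eq:product}
d_{16j}(\sU;G)\,d_{16j}(\sM;G)\le16\tau_\cU\tau_\cM\,q^2j\xi\delta\le128\,q^3\tau_\cU\tau_\cM(1+S_n).
\end{equation}
Let $V$ be the sum of two subspaces that attain these widths. Since $\dim V\le32j$, Lemma~\ref{lem:trim} deletes at most $192j\ell^4=|G|/2$ units. We take the resulting $(G',V')$ as a stratum and return the deleted units to the unassigned set. Both widths are at most $\sqrt n$, so $a_{G'}b_{G'}$ exceeds the left side of \eqref{eq:product} by at most $3$.

\emph{Step 3: iteration.} Step 2 assigns at least $qj/2\ge N/(8\ell)$ units. After at most $8\ell^2$ rounds, fewer than $2\ell q$ units remain. Make each of them a stratum with $V_G=\{0\}$, so that $a_G,b_G\le1$. Summing \eqref{eq:product} over the rounds proves \eqref{eq:dual1}, since $\tau_\cU,\tau_\cM\ge3/4$.

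In each round we also have $d_{16j}(\sU;G)\le\sqrt{qj}\,\{\omega_j(\cU)+1/n\}$, and similarly for $\cM$. Hence $a_{G'}b_{G'}\le qj\,\omega_j(\cU)\omega_j(\cM)+6$, which gives \eqref{eq:dual2}.

For \eqref{eq:dual3}, a round with $j\ge k$ has $a_{G'}^2\lesssim|G'|\{\omega_k(\cU)^2+1/n\}$, and similarly for $b_{G'}^2$. All other strata together contain fewer than $2\ell qk$ units. On these we use $a_G^2,b_G^2\le|G|$. \qed

\section{Proof of Results in Section~\ref{sec:method}}

\subsection{Proof of Theorem~\ref{th:upper}}

All statements are conditional on the covariates. The weights do not depend on the choice of orthonormal basis, so we take $\Phi$ to be block diagonal over the strata.

\emph{Step 1: reduction.} We have $\EE\Gamma_S=I/(3H)$ and $\EE\Sigma_r\succeq\eta I/3$. By (F3), the probability that one of the required matrix inequalities fails is at most $CHne^{-c\ell^2}\le Cn^{-2}$. On that event $n|\hat\mu-\mu_n^*|\le Cn$, so it contributes $O(1)$ to the bound.

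On the complement, $n(\hat\mu-\mu_n^*)$ is a signed sum of six terms of the same form, one for each arm and fold. We treat the treated arm and the fold $F_1$. Write $m_i=m_1(X_i)$, $w_i=1/\pi_i$ and $e_i=Y_i(1)-m_i$, and let
\[
f=\Phi\Sigma_3^{-1}\sum_{j\in F_3}T_j\phi_jY_j .
\]
The initial weights on $F_1$ and the corrections on $F_3$ contribute $\sum_{i\in F_1}\{f_i+T_ig_i(Y_i-f_i)\}$ to $n\hat\mu$. Subtracting $\sum_{i\in F_1}(m_i+T_iw_ie_i)$ leaves
\begin{equation}\label{eq:D}
D=\sum_{i\in F_1}\{T_i(g_i-w_i)e_i+(1-T_ig_i)(f_i-m_i)\}.
\end{equation}
It suffices to bound $D$ on the larger event $\mathcal E$ that all $\Gamma_S\succeq I/(6H)$ and $\Sigma_3\succeq\eta I/6$. This event depends only on the batch assignment and the treatments in $F_3$. For a random scalar or vector $W$, write $\|W\|^2=\EE(|W|^2 1_{\mathcal E})$. Let $\EE'$ denote expectation given the batch assignment.

\emph{Step 2: the initial weights.} The function $g$ in \eqref{eq:g} is affine in each argument. Exactly $j$ of its $H$ products of length $j$ contain a given argument. Thus, on its domain,
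\begin{equation}\label{eq:gprop}
1\le g\le\frac2\eta,\qquad|\partial_lg|\le\frac4{\eta^2H},\qquad|g(\pi_i,\dots,\pi_i)-w_i|\le Cn^{-2}.
\end{equation}
Fix a batch $S\subset F_2$. The matrix $M=\Phi\Gamma_S^{-1}\Phi_S^\top$ is block diagonal. On $\mathcal E$ its operator norm is at most $\sqrt{6H}$, and its rows have squared norms at most $6H\ell^{-3}\lesssim\ell^{-2}$. It reproduces every vector in $V$. Hence the bias $\beta^S=\EE'\hat\pi^S-\pi$ equals $Mu_S^\perp-u^\perp$, and
\[
|\beta_G^S|\le|u_G^\perp|+\sqrt{6H}\,|u_{G\cap S}^\perp|.
\]
Each unit belongs to $S$ with probability $1/(3H)$, so $\|\beta_G^S\|\lesssim|u_G^\perp|$.

By Hoeffding's inequality, $\hat\pi_i^S-\EE'\hat\pi_i^S$ is sub-Gaussian with variance proxy $C\ell^{-2}$. If $|\beta_i^S|\le\eta/4$, truncation therefore changes the mean of $\hat\pi_i^S$ by at most $Ce^{-c\ell^2}$. If $|\beta_i^S|>\eta/4$, we use $|\tilde\pi_i^S-\pi_i|\le1$. In both cases,
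\[
|\EE'\tilde\pi_i^S-\pi_i|\lesssim|\beta_i^S|+n^{-2}.
\]
Given the assignment, the batches are independent. So $\bar g_i=\EE'g_i$ equals $g$ evaluated at the means $\EE'\tilde\pi_i^S$. From \eqref{eq:gprop} and Minkowski's inequality,
\begin{equation}\label{eq:gbias}
\|(\bar g-w)_{G\cap F_1}\|\lesssim|u_G^\perp|+n^{-2}|G|^{1/2}.
\end{equation}
Truncation does not increase the distance to $\pi_i$. The same argument, applied without taking means, gives
\begin{equation}\label{eq:gerr}
\|(g-w)_{F_1}\|\lesssim|u^\perp|+\sqrt n/\ell .
\end{equation}

\emph{Step 3: decomposition.} Write $f-m=z+\Phi\Sigma_3^{-1}\sum_{j\in F_3}T_j\phi_je_j$, where
\[
z=\Phi\Sigma_3^{-1}\sum_{j\in F_3}T_j\phi_jm_j^\perp-m^\perp .
\]
The vector $z$ depends only on the assignment and the treatments in $F_3$. On $\mathcal E$, block diagonality gives $|z_G|\lesssim|m_G^\perp|$ for every stratum. Now \eqref{eq:D} becomes $D=D_1+\dots+D_5$, where
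\begin{gather*}
D_1=\sum_{i\in F_1}T_i(g_i-w_i)e_i,\qquad D_2=\Delta_1^\top\Sigma_3^{-1}\sum_{j\in F_3}T_j\phi_je_j,\qquad D_3=\sum_{i\in F_1}(\pi_i-T_i)g_iz_i,\\
D_4=\sum_{i\in F_1}\pi_i(\bar g_i-g_i)z_i,\qquad D_5=\sum_{i\in F_1}\pi_i(w_i-\bar g_i)z_i.
\end{gather*}

\emph{Step 4: the five terms.} Given the assignment and all treatments, the $e_i$ are independent and centered, with variances at most one. Hence $\|D_1\|\le\|(g-w)_{F_1}\|$ and $\|D_2\|\lesssim\|\Delta_1\|$. Moreover,
\[
\Delta_1=\sum_{i\in F_1}\pi_i(w_i-g_i)\phi_i+\sum_{i\in F_1}(\pi_i-T_i)g_i\phi_i .
\]
The first sum has norm at most $|(g-w)_{F_1}|$. Given the other folds, the second has mean square $O(\dim V)=O(n/\ell^3)$. So $\|D_1\|+\|D_2\|$ is bounded by a constant times the right side of \eqref{eq:gerr}. Conditioning on the other folds also gives $\|D_3\|\lesssim|m^\perp|$.

For $D_4$, condition on the assignment and on $F_3$. Then $D_4$ is a centered function of the $H$ independent batches of $F_2$. Hold all but one batch $S$ fixed. Since $g$ is affine in each argument, $D_4$ equals a constant plus $\sum_ic_i\tilde\pi_i^S$, with $|c_i|\lesssim|z_i|/H$. Truncation is the map
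\[
t\mapsto\eta/2+(t-\eta/2)_+-(t-1+\eta/2)_+ .
\]
Sorting terms by the sign of $c_i$ writes $\sum_ic_i\tilde\pi_i^S$ as a difference of two convex functions of $T_S$. Each has Lipschitz constant at most $\sqrt{6H}\,|c|$. By (F4), the variance over this batch is $O(|z|^2/H)$. The Efron--Stein inequality over the $H$ batches gives $\|D_4\|\lesssim|m^\perp|$.

Finally, apply the Cauchy--Schwarz inequality within each stratum. With \eqref{eq:gbias} and $|m_G^\perp|\le|G|^{1/2}$, this gives
\[
\|D_5\|\lesssim\sum_G|u_G^\perp||m_G^\perp|+n^{-1}.
\]
Adding the five bounds proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:sieve}}

Let $J$ be the logistic function. Let $\Psi$ be the class of logits allowed in the corollary. A function in $\Psi$ is within $A$ of the space $\mathcal B_1$, and by \eqref{eq:basic} it is bounded by $\log(1/\eta)$ at the sample points. We first show that, for every $r<r_b$ and every $k$, there is a space of dimension at most $k$ that approximates each $J\circ\psi$, $\psi\in\Psi$, within $Ck^{-r}$ on the set $\{|\psi|\le\log(1/\eta)\}$.

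Fix a small $\epsilon>0$. Let $\psi_j\in\mathcal B_{2^j}$ approximate $\psi$, and put $\chi_j=\psi_{j+1}-\psi_j$. Then $\|\chi_j\|_\infty\le2A2^{-jr_b}$, and $\chi_j$ lies in a fixed space of dimension at most $2^{j+2}$. If the integer $j_0$ is large, then $\sum_{j\ge j_0}|t|^j\|\chi_j\|_\infty\le1$ for complex $t$ with $|t|\le2^{r_b-\epsilon}$. The function $J$ is analytic and bounded on the strip $|\operatorname{Im}y|\le2$. Apply Cauchy's estimates to $t\mapsto J(\psi_{j_0}+\sum_{j\ge j_0}t^j\chi_j)$, and evaluate its Taylor polynomial of degree $p$ at $t=1$. This gives
\[
\Big\|J(\psi)-\sum_{s\ge0}\frac{J^{(s)}(\psi_{j_0})}{s!}\sum_{\substack{j_1,\dots,j_s\ge j_0\\ j_1+\dots+j_s\le p}}\chi_{j_1}\cdots\chi_{j_s}\Big\|_\infty\lesssim2^{-p(r_b-\epsilon)}.
\]
Here $s\le p/j_0$. If $j_0$ is large enough, the number of products is at most $\sum_{s\le p/j_0}\binom ps\le2^{\epsilon p}$. Each product is bounded by one and lies in a fixed space of dimension at most $2^{p+2p/j_0}\le2^{(1+\epsilon)p}$.

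The functions $J^{(s)}/s!$ are uniformly bounded on the strip $|\operatorname{Im}y|\le1$. On the interval $|y|\le A+\log(1/\eta)$, they can therefore be approximated within $2^{-p(r_b+1)}$ by polynomials of degree $O(p)$. Such polynomials of $\psi_{j_0}$ lie in a fixed space of dimension $O(p^{2^{j_0}})$. We obtain error $O(2^{-p(r_b-\epsilon)})$ with dimension $O(2^{(1+3\epsilon)p})$, which proves the claim.

Choose $r\in(0,r_b)$ with $r+r_h>1/2$, and let $\mathcal V_k$ be the spaces just constructed. On a set of probability one, $\pi-1/2$ is within $Ck^{-r}$ of $\mathcal V_k$ for every $k$, after constants are added to these spaces and $C$ is enlarged. If the logits are uniformly bounded on all of $\cX$, as in \citet{fan}, the approximation holds everywhere. This is the convention we use for the laws in the corollary: the version of $\pi$ that is approximated takes values in $[\eta,1-\eta]$ on $\cX$.

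Let $\cU$ be the symmetric convex hull of the resulting functions $\pi-1/2$. Let $\cM$ consist of all functions within $\max(A,1)\kappa^{-r_h}$ of the span of $\mathcal H_\kappa$ and the constants, for every $\kappa$. Both classes are separable in sup norm and satisfy Assumption~\ref{as:classes}. They have $\omega_k(\cU)\lesssim k^{-r}$ and $\omega_k(\cM)\lesssim k^{-r_h}$. By \eqref{eq:dual2}, and by \eqref{eq:dual3} with $k=\lceil\sqrt n\rceil$, the optimal cost is $o(\sqrt n)$ uniformly in the covariates. Theorem~\ref{th:upper} and the central limit theorem for \eqref{eq:oracle} finish the proof. \qed

\section{Proof of Results in Section~\ref{sec:minimax}}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Upper bound and efficiency.} By \eqref{eq:dual1}, an optimal system has cost at most $C\ell^{14}\tau_\cU\tau_\cM(1+S_n)+C\sqrt n$. Under the further conditions, \eqref{eq:dual1} and \eqref{eq:dual3} show that its cost is $o(\sqrt n)$. Both claims follow from Theorem~\ref{th:upper} and $\EE(\mu_n^*-\mu)^2\le C/n$.

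\emph{Lower bound.} In all laws below, $Y(0)=0$ and $Y(1)\in\{-1,1\}$. First let $X$ be constant at a point where some member of $\cM$ equals one, and let $\pi=1/2$. Comparing $m_1=0$ with $m_1=n^{-1/2}/4$ at this point gives $R_n\ge cn^{-1/2}$.

For the second term we use Poisson sampling and moment matching, following \citet{wu} and, for the ATE, \citet{zeng}. Here the covariate masses are used to hide the interaction between the two nuisance functions. Let $x_1,\dots,x_k$ be jointly shattered at scales $\xi,\delta\le1$, with $2\le k\le n$. The case $k=1$ is covered by the bound just proved.

\emph{Step 1: the priors.} Choose an integer $p_0\asymp\ell$ such that $\sum_{p>p_0}8^p/p!\le1/(16n)$. Markov's inequality for polynomials gives $|h'(0)|\le2p_0^2\max_{[0,1]}|h|$ when $h$ has degree at most $p_0$. So the function $t$ is at uniform distance at least $1/(2p_0^2)$ from the span of $t^2,\dots,t^{p_0}$ on $[0,1]$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[0,1]$, of total variation one, with
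\[
\int t\,d\nu\ge\frac1{2p_0^2},\qquad\int t^p\,d\nu=0\quad(2\le p\le p_0).
\]
Under the prior $\Pi_\pm$, draw $(t_i,s_i,s_i')\in[0,1]\times\{-1,1\}^2$ independently for $i<k$, from the probability measure $\{|\nu|(dt)\pm ss'\nu(dt)\}/4$. Set
\[
\pi(x_i)=\tfrac12-\tfrac14\xi s_i,\qquad m_1(x_i)=\delta s_i',\qquad w_i=1/\pi(x_i)\le4 .
\]
At the last point, set $\pi(x_k)=1/2$ and $m_1(x_k)=0$. Give $x_i$ probability proportional to $t_iw_i$ for $i<k$, and give $x_k$ probability proportional to $2n$. By joint shattering, every such law belongs to $\cP(\cU,\cM)$.

\emph{Step 2: separation.} The ATE is
\[
\mu=\frac{\sum_{i<k}t_iw_i\delta s_i'}{2n+\sum_{i<k}t_iw_i}.
\]
The denominator lies in $[2n,6n]$. The two possible values of $w_i$ differ by at least $2\xi$. Under $\Pi_\pm$, the numerator therefore has mean $\pm\Lambda$ with $\Lambda\ge(k-1)\xi\delta/(2p_0^2)$. Its variance is at most $16n$.

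If $\Lambda<32\sqrt n$, then $k\xi\delta/(n\ell^2)\lesssim n^{-1/2}$ and there is nothing more to prove. Otherwise $n\ge64$, because $\Lambda\le4n$. Chebyshev's inequality then gives $\pm\mu\ge\Lambda/(12n)$ with $\Pi_\pm$-probability at least $15/16$.

\emph{Step 3: indistinguishability.} Draw a sample whose size is Poisson with mean $2n+\sum_{i<k}t_iw_i$. It has at least $n$ units with probability at least $1-2/n\ge15/16$. At each point, record the number $N_0$ of controls and the numbers $N_\pm$ of treated units with outcome $\pm1$. These counts are sufficient. Under each prior they are independent across points, and at $x_k$ they have the same law under both.

At another point, with parameters $(t,w,m)$, the counts have probability
\[
e^{-tw}\,t^{N_0+N_++N_-}\,\frac{(w-1)^{N_0}\{(1+m)/2\}^{N_+}\{(1-m)/2\}^{N_-}}{N_0!\,N_+!\,N_-!}.
\]
Expand this in powers of $t$. The difference between the priors integrates it against $ss'\nu(dt)/2$. The nonzero coefficients of $t^0$ and $t^1$ are $1$, $-w$, $w-1$ and $(1\pm m)/2$. Each depends on at most one of $s$ and $s'$, so each contributes zero. The powers $2,\dots,p_0$ contribute zero by the choice of $\nu$. Summed in absolute value over all counts, the coefficients of $t^p$ are at most $(2w)^p/p!\le8^p/p!$. Thus the total variation distance is at most $1/(16n)$ at each point, and at most $1/16$ in all.

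\emph{Step 4: conclusion.} Apply any estimator to the first $n$ units, and use its sign to test between the priors. Under one of the priors, this test errs with probability at least $15/32$. Remove the two exceptional events, each of probability at most $1/16$. With probability at least $1/4$, the estimation error is then at least $\Lambda/(12n)$. So $R_n\gtrsim k\xi\delta/(n\ell^2)$. Taking the supremum in \eqref{eq:S} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\epsilon=n^{-1/8}/4$, $p=\lceil4e^{9n\epsilon^2}\rceil$ and $\cX=\{-1,1\}^p$, with coordinates $x^{(j)}$. Take
\[
\cU=\{x\mapsto\epsilon\theta^\top x:\|\theta\|_1\le1\},\qquad\cM=\cU+\{\text{constants in }[-1,1]\}.
\]
Suppose that $k$ points are jointly shattered. Averaging over random signs and using the sub-Gaussian maximal inequality gives
\[
k\xi\le\epsilon\sqrt{2k\log(2p)},\qquad k\delta\le\epsilon\sqrt{2k\log(2p)}+\sqrt k .
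\]
Hence $S_n\lesssim1+n\epsilon^4\lesssim\sqrt n$.

Let $X$ be uniform, $Y(0)=0$ and $Y(1)\in\{-1,1\}$. Under $P_0$, take $\pi=1/2$ and $m_1=0$. Under $P_j$, take $\pi=1/2+\epsilon x^{(j)}$ and $m_1=\epsilon x^{(j)}-2\epsilon^2$. The ATE is $0$ under $P_0$ and $-2\epsilon^2$ under each $P_j$. A direct calculation gives
\[
\frac{dP_j}{dP_0}=1+x^{(j)}\big\{2\epsilon(2T-1)+TY(\epsilon-4\epsilon^3)\big\}.
\]
These ratios are uncorrelated under $P_0$, and their second moments are at most $1+9\epsilon^2$. The chi-squared divergence of $p^{-1}\sum_jP_j^n$ from $P_0^n$ is thus at most $e^{9n\epsilon^2}/p\le1/4$. Le Cam's method gives $R_n\gtrsim\epsilon^2\asymp n^{-1/4}$. \qed

\section{Proof of Corollary~\ref{cor:kernel}}

If a Gram matrix $\mathbf K$ is invertible, the unit ball realizes exactly the vectors $v$ with $v^\top\mathbf K^{-1}v\le1$. It therefore shatters the $k$ points at scale $\{\lambda_{\min}(\mathbf K)/k\}^{1/2}$. This proves the lower bound on $S_n$.

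Conversely, let $k$ points be jointly shattered at scales $\xi,\delta\in(0,1]$. Then $\mathbf K_1$ is invertible, and averaging over sign vectors gives $\tr\mathbf K_1^{-1}\le\xi^{-2}$. At least $k/2$ eigenvalues of $\mathbf K_1$ are thus at least $k\xi^2/2$. By (F1), there is a subset of size at least $ck$ on which the smallest eigenvalue is at least $ck\xi^2$. For $k<8$, a single point suffices. Repeat the argument for $\mathbf K_2$ within this subset. Passing to a principal submatrix does not decrease the smallest eigenvalue. On the final subset, the expression in the corollary is therefore at least $ck\xi\delta$. \qed

\end{document}
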